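# CONVEXITY OF THE CORRECTED FISHER DISTANCE AND OPTIMAL AVERAGING OF COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The random matrix estimate of the squared Fisher distance due to Tiomoko, Couillet, Moisan and Zozor is itself a function of two positive definite matrices. It can be negative, so it is not a squared metric. We ask how much of the Fisher geometry it retains. We prove that it is jointly geodesically convex, and we find its best dimension-free modulus of strong convexity.

This allows us to solve an averaging problem. Each of $K$ arbitrary $p\times p$ covariance matrices is observed through $n$ Gaussian samples, and their Fréchet mean is sought. When $p/n$ converges in $(0,1)$ and $1\ll K\ll n^2$, the minimax squared error is asymptotic to $\mathrm{Li}_2(p/n)/K$, where $\mathrm{Li}_2$ is the dilogarithm. Minimizing the sum of the corrected squared distances attains this error, with no assumption on conditioning. The usual mean of the sample covariances is not even consistent.

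*Index Terms*— Fisher distance, geodesic convexity, Fréchet mean, random matrix theory, minimax risk.

## 1. INTRODUCTION

Classifiers for EEG signals and hyperspectral images often summarize a class by the Fréchet mean of its covariance matrices, the point minimizing the sum of squared Fisher distances to them. The distance then serves as a cost function, and its convexity makes the mean unique and stable. In practice each covariance matrix is estimated from a number $n$ of samples comparable to the dimension $p$, and distances between sample covariances are heavily biased. A contour integral that removes this bias asymptotically was found in [1, 2].

The corrected distance has since been used as a cost function, for covariance estimation in [3] and for the Fréchet mean in [4], with large experimental gains in the second case. Its guarantees, however, hold only for a well-conditioned reference matrix independent of the data, and a minimizer does depend on the data. In [4] this dependence is argued heuristically to fade when many matrices are averaged. To our knowledge, neither uniqueness nor consistency of the minimizer has been proved.

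We therefore study the estimate as a deterministic function and ask whether the correction preserves convexity. It does, although it consists in subtracting a convex function (Theorem 1). We then show that the corrected mean is asymptotically minimax, including the constant (Theorem 2).

The argument starts by moving the contour of [1] onto the negative half-line. There the Hessian of the correction becomes a graph Laplacian, whose degrees can be bounded sharply. The gradient of the estimate is a corrected matrix logarithm, with bias $O(1/n)$ and worst-case variance $\mathrm{Li}_2(p/n)+o(1)$. Convexity transfers these properties to the mean, and a tilted Wishart prior gives the matching lower bound.

Several ingredients come from earlier work. Our real formula is closely related to the $S$-transform expression of logarithmic moments by Haagerup and Möller [5]. The gradient appears in contour form in [3]. An estimator of the matrix logarithm, consistent against deterministic test matrices for bounded spectra, is given in [6]. The bias of the usual mean for identically distributed Wishart matrices is computed in [7]. We also use resolvent identities as in [8], the leave-one-out stability idea of [9], and the van Trees inequality [10].

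Section 2 fixes the setting and Section 3 proves convexity. Section 4 treats the Fréchet mean, which Section 5 compares with the plug-in mean.

## 2. MODEL AND ASSUMPTIONS

For real $p\times p$ matrices, let $\langle A,B\rangle=\frac1p\operatorname{tr}A^{\mathsf T}B$, with norm $|\cdot|$. The operator norm is $\|\cdot\|$. For $A,B\succ0$, let $e^{x_1},\dots,e^{x_p}$ be the eigenvalues of $A^{-1}B$. The Fisher distance is given by $D^2(A,B)=\frac1p\sum_i x_i^2$.

For $c_1\in[0,1)$ and $c_2\in(0,1)$, put
$$U(z)=\frac1p\sum_i\frac{e^{x_i}}{e^{x_i}-z},\qquad \varphi=z(1-c_1+c_1U),\qquad \psi=1-c_2U .$$
The estimate of [1], with the sign convention of [2, Theorem 1], is
$$\hat D^2(A,B)=\frac1{2\pi i}\oint_\Gamma\log^2\!\Big(\frac\varphi\psi\Big)\Big(\frac{\varphi'}\varphi-\frac{\psi'}\psi\Big)\frac{\psi}{c_2}\,dz. \tag{1}$$
Here $\Gamma$ is a positively oriented contour in the right half-plane around the smallest interval $J$ containing the positive zeros and poles of $\varphi$ and $\psi$. The logarithm is real on $(0,\infty)\setminus J$. In applications $A,B$ are sample covariances and $c_a=p/n_a$, while $c_1=0$ means that $A$ is known. We work with (1) itself, rather than the Taylor approximation of it given in [1, Theorem 2] and used in [4].

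Section 3 is deterministic. Sections 4 and 5 use the following model.

**Assumption 1 (Data).** *The matrices $C_1,\dots,C_K\succ0$ are arbitrary. Independently for each $k$, we observe $n$ independent $\mathcal N(0,C_k)$ vectors, with sample covariance $\hat C_k=C_k^{1/2}W_kC_k^{1/2}$. Moreover $p\le n-2$ and $c=p/n\le c_0<1$.*

Constants in $O(\cdot)$ depend only on $c_0$ unless stated otherwise. We use two groups of standard facts.

*Geometry* [11, Ch. 6]. The distance $D$ is invariant under congruence, and its geodesics are $\tau\mapsto R^{1/2}e^{\tau H}R^{1/2}$, with speed $|H|$. The function $\frac12D^2(\cdot,B)$ is $1$-strongly geodesically convex, and
$$|\log A-\log B|\le D(A,B). \tag{2}$$
An $\alpha$-strongly convex function has a unique minimizer, whose distance from any point is at most $1/\alpha$ times the norm of the gradient there.

*Wishart matrices.* The eigenvalues of $W_k^{1/2}$ lie within $\sqrt c+t$ of $1$, except with probability at most $2e^{-nt^2/2}$ [12]. Also $\mathbb P(\lambda_{\min}(W_k)\le t^2)\le (nt)^m/m!$, where $m=n-p+1$ [13]. Hence every fixed moment of $\omega_k=\|\log W_k\|$ is $O(1)$.

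## 3. MAIN RESULT

Let $\sigma(x)=1/(1+e^{-x})$, and define
$$u(y)=\frac1p\sum_i\sigma(x_i-y),\qquad g(u)=\log\frac{1-c_2u}{1-c_1+c_1u}.$$
Let $Q:(0,1)\to\mathbb R$ be the inverse of the decreasing function $y\mapsto u(y)$.

**Theorem 1.** *For all $A,B\succ0$,*
$$\hat D^2(A,B)=\int_0^1\big(Q(u)-g(u)\big)^2du-\frac{\pi^2}3 . \tag{3}$$
*Set*
$$b=-\tfrac12\log\big((1-c_1)(1-c_2)\big),\qquad \alpha=2\,\frac{(b-1)e^b+1}{(e^b-1)^2}\in(0,1).$$
*Then $\hat D^2-\alpha D^2$ and $D^2-\hat D^2$ are both jointly geodesically convex in $(A,B)$. No larger constant can replace $\alpha$ for all $p$.*

Thus the Hessian of $\hat D^2$ lies everywhere between that of $\alpha D^2$ and that of $D^2$. In particular, $\frac12\hat D^2(\cdot,B)$ is $\alpha$-strongly convex. The modulus tends to zero exactly when $c_1$ or $c_2$ tends to $1$, the boundary of the range treated in [1].

*Proof.* **The real formula.** The function $U$ is nonreal off the real axis, takes values in $(0,1]$ on $(-\infty,0]$, and vanishes at infinity. So $L=\log(\varphi/\psi)=\log z-g(U(z))$ is analytic off $(-\infty,0]\cup J$. Since $\oint L^2dL=0$, integration by parts turns (1) into $\frac1{6\pi i}\oint L^3\,dU$.

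Expand $\Gamma$ to a keyhole contour around the negative axis. The two circles contribute nothing in the limit, because $U'$ is bounded near $0$ and is $O(z^{-2})$ at infinity. At $z=-e^y\pm i0$ we have $U=u(y)$ and $L=y-g(u)\pm i\pi$. The identity $(a+i\pi)^3-(a-i\pi)^3=6\pi i(a^2-\pi^2/3)$ gives (3).

The density $\sigma'$ is even and has variance $\pi^2/3$, so $\int_0^1Q^2=D^2+\pi^2/3$. Therefore
$$\hat D^2=D^2-2\Phi(x)+\int_0^1g^2,\qquad \Phi(x)=\int_0^1Qg .$$

**The Hessian of the correction.** Implicit differentiation of $Q$ gives
$$p\,\partial_i\Phi=\gamma(x_i),\qquad \gamma(r)=\int g(u(y))\,\sigma'(r-y)\,dy .$$
Differentiating again,
$$p\nabla^2\Phi=\operatorname{diag}(\gamma'(x_i))-w,\qquad w_{ij}=\frac1p\int|g'(u(y))|\,\sigma'(x_i-y)\sigma'(x_j-y)\,dy .$$
Integration by parts shows that $\gamma'(r)=\int(g\circ u)'(y)\sigma'(r-y)dy\ge0$, and in particular $\gamma'(x_i)=\sum_jw_{ij}$. So $p\nabla^2\Phi$ is a graph Laplacian with nonnegative weights. As $w$ is also a Gram matrix,
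$$0\preceq p\nabla^2\Phi\preceq(\sup\gamma')\,I. \tag{4}$$

To bound $\gamma'$, use the variable $v(y)=\log\frac{u(y)}{1-u(y)}$. Concavity of $a\mapsto a(1-a)$ gives $|u'|\le u(1-u)$, that is, $|v'|\le1$. Hence $\sigma'(r-y)\le\sigma'(v(r)-v(y))$. A direct computation gives
$$-\frac{d}{dv}g(\sigma(v))=\int_{J_0}\sigma'(v-a)\,da,\qquad J_0=[\log(1-c_1),-\log(1-c_2)].$$
The interval $J_0$ has length $2b$, and $\sigma'*\sigma'$ is even and unimodal. Thus
$$\gamma'(r)\le\int_{J_0}(\sigma'*\sigma')(v(r)-a)\,da\le\int_{-b}^b\sigma'*\sigma'=1-\alpha. \tag{5}$$
The last equality follows from
$$\int_b^\infty\sigma'*\sigma'=\int_0^\infty\frac{t\,dt}{(t+e^b)(1+t)^2}=\frac\alpha2 .$$
By (4) and (5), both functions in the theorem are convex symmetric functions of $x$.

**From eigenvalues to matrices.** This step is classical. Write $x(A,B)$ for the decreasingly ordered vector $x$, $\#$ for the geodesic midpoint, and $\prec$ for majorization. The Gel'fand–Naimark theorem and Weyl's majorant theorem [14] give
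$$x(A,C)\prec x(A,B)+x(B,C),\qquad x(A^{1/2},B^{1/2})\prec\tfrac12x(A,B).$$
By congruence, the second relation yields $x(C\#A,C\#B)\prec\frac12x(A,B)$. Passing through the point $A_0\#B_1$, we obtain
$$x(A_0\#A_1,B_0\#B_1)\prec\tfrac12x(A_0,B_0)+\tfrac12x(A_1,B_1).$$
A convex symmetric function of $x$ is monotone for majorization. It is therefore jointly midpoint convex in $(A,B)$, and by continuity jointly geodesically convex.

**Sharpness.** Take $x_2=\dots=x_p=0$, with $-x_1$ the midpoint of $J_0$. As $p\to\infty$, $u(y)\to\sigma(-y)$ uniformly, and for this limit (5) is an equality at $r=x_1$. Since $w_{11}\to0$, we get $p\,\partial_1^2\Phi\to1-\alpha$. With $A=I$ and $B$ diagonal, varying $x_1$ traces a geodesic, so $\alpha$ cannot be increased. □

## 4. APPLICATION: THE FRÉCHET MEAN

From now on $c_1=0$ and $c_2=c$. The Fréchet mean and its corrected estimate are
$$M=\arg\min_{R\succ0}\sum_{k=1}^KD^2(R,C_k),\qquad \hat M=\arg\min_{R\succ0}\sum_{k=1}^K\hat D^2(R,\hat C_k).$$
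By Theorem 1, $\hat M$ exists and is the only critical point of its objective. Write $\mathrm{Li}_2(c)=\sum_{j\ge1}c^j/j^2$ and $\eta=\sqrt{(\log n)/n}$.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) There is a constant $\kappa$, depending only on $c_0$, such that for all $K\ge1$ and all $C_1,\dots,C_K\succ0$,*
$$\sqrt{\mathbb E\,D^2(\hat M,M)}\le\sqrt{\frac{\mathrm{Li}_2(c)+\kappa\eta}{K}}+\frac\kappa K+\frac\kappa n .$$

*(ii) Let $n\to\infty$ with $p/n\to c_*\in(0,1)$, $K\to\infty$ and $K\le n^2$. For every fixed $\delta>0$ and all estimators $\tilde M$,*
$$\liminf\ K\sup_{\max_k\|\log C_k\|\le\delta}\mathbb E\,D^2(\tilde M,M)\ \ge\ \mathrm{Li}_2(c_*).$$

*Hence, if also $K=o(n^2)$, the minimax risk is $(1+o(1))\,\mathrm{Li}_2(c_*)/K$, and $\hat M$ attains it.*

If the $C_k$ were known to be equal, pooling the samples would give a risk of about $c/K$. Arbitrary heterogeneity thus costs the factor $\mathrm{Li}_2(c)/c$, which is less than $\pi^2/6$. By (ii), the whole cost is already incurred in any fixed neighborhood of the identity.

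The proof revolves around the corrected logarithm
$$\mathcal L(S)=\log S-\int_0^\infty\log\Big(1-\frac1n\operatorname{tr}S(S+s)^{-1}\Big)\,S(S+s)^{-2}\,ds .$$
This smooth map equals $\log S-\gamma(\log S)$, where $\gamma$ is built from the spectrum of $S$ and takes values in $[-\ell,0]$, with $\ell=-\log(1-c)$. Since $p\,\partial_i\Phi=\gamma(x_i)$,
$$\frac d{d\tau}\Big|_{0}\ \tfrac12\hat D^2(R^{1/2}e^{\tau H}R^{1/2},\hat C)=-\big\langle\mathcal L(R^{-1/2}\hat CR^{-1/2}),H\big\rangle . \tag{6}$$
The same formula holds for $D^2$, with $\log$ in place of $\mathcal L$.

For $K=1$, (6) gives $\hat M=e(1-c)^{(1-c)/c}\,\hat C_1$. Minimizing a single corrected distance to convergence therefore only rescales the sample covariance.

### 4.1. The corrected logarithm

**Lemma 1.** *Let $e^{-\omega}C\preceq\hat C\preceq e^{\omega}C$. For $R\succ0$, put $S=R^{-1/2}\hat CR^{-1/2}$ and $\Sigma=R^{-1/2}CR^{-1/2}$. As functions of $R$, from the metric $D$ to the norm $|\cdot|$:*

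*(a) $\log S-\log\Sigma$ is bounded by $\omega$ and is $4\omega$-Lipschitz;*

*(b) $\mathcal L(S)-\log\Sigma$ is bounded by $\beta=4\omega+2+2\ell$ and is $\beta$-Lipschitz.*

*Proof.* Boundedness follows from operator monotonicity of the logarithm and $|\gamma|\le\ell$.

Move $R$ at unit speed, and let $A=(\frac d{d\tau}R^{-1/2})R^{1/2}$. In an eigenbasis of $R$, with eigenvalues $r_i$,
$$A_{ij}=-\frac{\sqrt{r_j}}{\sqrt{r_i}+\sqrt{r_j}}\,(R^{-1/2}\dot RR^{-1/2})_{ij},$$
so $|A|\le1$. We have $\dot\Sigma=A\Sigma+\Sigma A^{\mathsf T}$, and likewise for $S$.

(a) Let $\Delta_\Sigma$ be the positive operator $A\mapsto\Sigma^{-1}A\Sigma$. By the divided difference formula, the derivative of $\log\Sigma$ is $\vartheta(\Delta_\Sigma)A$ plus its transpose, where
$$\vartheta(r)=\frac{r\log r}{r-1}=\int_0^1\frac{r\,da}{1-a+ar}.$$
The integral shows that $\vartheta$ is operator monotone and that $r\vartheta'(r)\le1$. Since $\Delta_\Sigma=\Sigma^{-1}\otimes\Sigma$, we have $e^{-2\omega}\Delta_\Sigma\preceq\Delta_S\preceq e^{2\omega}\Delta_\Sigma$. Hence $\|\vartheta(\Delta_S)-\vartheta(\Delta_\Sigma)\|\le2\omega$, which proves (a).

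(b) It remains to bound the speed of $\gamma(\log S)$. By continuity we may assume that $S$ has distinct eigenvalues $e^{x_i}$. In its eigenbasis, the derivative has diagonal $p\nabla^2\Phi\cdot(2A_{jj})_j$ and off-diagonal entries
$$\frac{\gamma(x_i)-\gamma(x_j)}{e^{x_i}-e^{x_j}}\big(A_{ij}e^{x_j}+e^{x_i}A_{ji}\big).$$
With $d=|x_i-x_j|$, the coefficients of $A_{ij}$ and $A_{ji}$ are at most $\min(d,\ell)/(1-e^{-d})\le1+\ell$, by (5). Together with (4), this bounds the speed by $2+2\ell$. □

**Lemma 2.** *Let $S$ be the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors, and let $\Xi=\mathcal L(S)-\log\Sigma$. Uniformly over $\Sigma\succ0$,*
$$\|\mathbb E\,\Xi\|\le\frac2{n-p-1},\qquad \mathbb E|\Xi|^2\le\mathrm{Li}_2(c)+O(\eta).$$
*For $\Sigma=I$, $\mathbb E|\Xi|^2=\mathrm{Li}_2(c)+O(\eta)$.*

*Proof.* By rotation, take $\Sigma=\operatorname{diag}(\lambda_i)$. Let $z_i\in\mathbb R^n$ be the standardized rows of the data matrix. Set $Y=\frac1n\sum_j\lambda_jz_jz_j^{\mathsf T}$, and let $Y_i$ be this sum without its $i$-th term. The kernel of $Y$ has dimension $n-p$. By interlacing, every nonincreasing $f\ge0$ therefore satisfies
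$$\operatorname{tr}f(Y)\le\operatorname{tr}f(Y_i)\le\operatorname{tr}f(Y)+f(0)\le\Big(1+\frac1{n-p}\Big)\operatorname{tr}f(Y). \tag{7}$$

Put $\hat T_s=S(S+s)^{-1}$, $T_t=\Sigma(\Sigma+t)^{-1}$ and
$$t(s)=\frac{s}{1-c\langle\hat T_s,I\rangle}=\frac n{\operatorname{tr}(Y+s)^{-1}} .$$
This is an increasing bijection of $(0,\infty)$, with inverse $s(t)$. The definition of $\mathcal L$ and integration by parts give
$$\mathcal L(S)=\int_0^\infty\log t(s)\,(-d\hat T_s),\qquad \Xi=\int_0^\infty(\hat T_{s(t)}-T_t)\frac{dt}t . \tag{8}$$
By the Sherman–Morrison formula,
$$[\hat T_s]_{ii}=\frac{\lambda_iq_i(s)}{1+\lambda_iq_i(s)},\qquad q_i(s)=\tfrac1nz_i^{\mathsf T}(Y_i+s)^{-1}z_i. \tag{9}$$

**Bias.** Changing the signs of rows shows that $\mathbb E\,\Xi$ is diagonal. In the $(i,i)$ entry of (8), replace $t(s)$ by $t_i(s)=n/\operatorname{tr}(Y_i+s)^{-1}$. Since $-d[\hat T_s]_{ii}$ is a probability measure, (7) shows that this lowers the entry by an amount in $[0,\frac1{n-p}]$.

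Write $a=\lambda_i/t$ and $\rho=t\,q_i(t_i^{-1}(t))$. The modified entry of $\Xi$ is
$$\int_0^\infty\Big(\frac{a\rho}{1+a\rho}-\frac a{1+a}\Big)\frac{dt}t=\int_0^\infty\frac a{(1+a)^2}\Big(\rho-1-\frac{a(\rho-1)^2}{1+a\rho}\Big)\frac{dt}t .$$
Given $Y_i$, the variable $\rho$ is a convex combination of independent $\chi_1^2$ variables with weights at most $1/m$, where $m=n-p+1$. So $\mathbb E\rho=1$. By convexity in the weights, $\mathbb E\rho^{-1}\le\mathbb E[m/\chi^2_m]=m/(m-2)$. Hence
$$0\le\mathbb E\frac{a(\rho-1)^2}{1+a\rho}\le\mathbb E\rho^{-1}-1\le\frac2{m-2}.$$
As $\int_0^\infty a(1+a)^{-2}dt/t=1$, we conclude that $-\frac2{n-p-1}\le\mathbb E\,\Xi_{ii}\le\frac1{n-p}$.

**Second moment.** By Lemma 1, $\mathbb E|\Xi|^4=O(1)$. We may thus assume that $n$ is large and discard an event of probability $O(n^{-2})$. Write $\approx$ for equality up to a factor $1+O(\eta)$.

Order an eigenbasis of $Y_i$ by increasing eigenvalue. For nonincreasing $f\ge0$, the matrix $f(Y_i)$ is a nonnegative combination of the projections on the first $j$ basis vectors, with $j\ge m$. Apply the $\chi^2_j$ tail bound to these projections of $z_i$, take a union bound over $(i,j)$, and use (7). With probability $1-O(n^{-2})$,
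$$z_i^{\mathsf T}f(Y_i)z_i\approx\operatorname{tr}f(Y)\quad\text{for all }i\text{ and all such }f. \tag{10}$$
By (9), the diagonal entries of $\hat T_{s(t)}$ and $I-\hat T_{s(t)}$ are then $\approx$ those of $T_t$ and $I-T_t$.

Fix $t<t'$, with corresponding values $s<s'$. Put $P=\langle I-T_t,T_{t'}\rangle$ and $\hat P=\langle I-\hat T_s,\hat T_{s'}\rangle$. Since $T_t$ and $T_{t'}$ are diagonal,
$$\langle\hat T_s-T_t,\hat T_{s'}-T_{t'}\rangle=P-\hat P+O(\eta P). \tag{11}$$
Insert (9) and (10) into the identity $(I-\hat T_s)\hat T_{s'}=\frac s{s'-s}(\hat T_s-\hat T_{s'})$. This gives
$$\hat P\approx rP,\qquad r=\frac{st'}n\operatorname{tr}(Y+s)^{-1}(Y+s')^{-1}.$$
On the other hand, $1-r=ct'\hat P/s$ exactly. Put $P^*=\langle T_t,I-T_{t'}\rangle=t'P/t$. Combining the two relations,
$$\frac{1-r}r\approx\frac{cP^*}{1-c\langle T_t,I\rangle},\qquad\text{so}\qquad 1-r\approx\frac{cP^*}{1-c\langle T_t,T_{t'}\rangle}.$$

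For every $\Sigma$, $\iint_{t<t'}P\,\frac{dt\,dt'}{tt'}=\pi^2/6$, so the errors in (11) integrate to $O(\eta)$. By (8) and symmetry in $(t,t')$,
$$|\Xi|^2=V(\Sigma)+O(\eta),\qquad V(\Sigma)=\int_0^\infty\!\!\int_0^\infty\frac{c\,(t'/t)\,P^2}{1-c\langle T_t,T_{t'}\rangle}\,\frac{dt\,dt'}{tt'} .$$
Both $P$ and $\langle T_t,T_{t'}\rangle$ are averages over the $\lambda_i$, and $(P,a)\mapsto P^2/(1-ca)$ is convex. Jensen's inequality and scale invariance give
$$V(\Sigma)\le\frac1p\sum_iV(\lambda_iI)=V(I)=\int_0^1\!\!\int_0^1\frac{c\,du\,du'}{1-cuu'}=\mathrm{Li}_2(c).\qquad□$$

### 4.2. Proof of the upper bound

By congruence, assume $M=I$. Define
$$\Xi_k(R)=\mathcal L(R^{-1/2}\hat C_kR^{-1/2})-\log(R^{-1/2}C_kR^{-1/2}),\qquad \beta_k=4\omega_k+2+2\ell .$$
Put $X=\log\hat M$ and $r^2=\mathbb E|X|^2$.

The true objective $\frac1{2K}\sum_kD^2(\cdot,C_k)$ is $1$-strongly convex and minimal at $I$. Its derivative along $e^{\tau X}$ at $\tau=1$ is therefore at least $|X|^2$. The derivative of the corrected objective vanishes there. Subtracting and using (6),
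$$|X|^2\le\frac1K\sum_k\langle\Xi_k(\hat M),X\rangle=\langle\bar\Xi,X\rangle+\frac1K\sum_k\Psi_k(\hat M), \tag{12}$$
where $\bar\Xi=\frac1K\sum_k\Xi_k(I)$ and $\Psi_k(R)=\langle\Xi_k(R)-\Xi_k(I),\log R\rangle$. In particular $r<\infty$, by Lemma 1. Independence and Lemma 2 give
$$(\mathbb E|\bar\Xi|^2)^{1/2}\le\sqrt{v/K}+O(1/n),\qquad v=\mathrm{Li}_2(c)+O(\eta).$$

Let $\hat M_k$ minimize the corrected objective with its $k$-th term replaced by $D^2(\cdot,C_k)$. It is independent of $\hat C_k$. At $\hat M_k$, the gradient of $\frac1{2K}\sum_j\hat D^2(\cdot,\hat C_j)$ has norm $|\Xi_k(\hat M_k)|/K$. Theorem 1 thus gives
$$D(\hat M,\hat M_k)\le d_k:=\frac{\beta_k}{\alpha K},$$
where $1/\alpha=O(1)$ by the equality in (5). By Lemma 1 and (2),
$$|\Psi_k(\hat M)-\Psi_k(\hat M_k)|\le\beta_kd_k(2|X|+d_k),$$
and the right side has expectation $O(r/K+1/K^2)$. Conditioning on $\hat M_k$ and using the bias bound of Lemma 2 gives $\mathbb E\Psi_k(\hat M_k)=O\big((r+1/K)/n\big)$.

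With $\xi=1/K+1/n$, the expectation of (12) now reads
$$r^2\le r\big(\sqrt{v/K}+O(\xi)\big)+O(\xi^2).$$
Hence $r\le\sqrt{v/K}+O(\xi)$, which is (i). □

### 4.3. Proof of the lower bound

We construct priors on the $C_k$ whose score is nearly $\mathcal L(\hat C_k)$. Write $V_*=\mathrm{Li}_2(c_*)$ and fix a small $\varepsilon<\delta/7$. Constants in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$, while those in $O(\cdot)$ depend only on $c_0$ and $c_*$. We take $n$ large given $\varepsilon$. An event is *typical* if its complement has probability exponentially small in $p$. Intersections of $K\le n^2$ such events remain typical.

**Step 1: the base prior.** Let $N=\lceil p/\varepsilon^2\rceil$. Under $\mathbb P_0$, let $G\in\mathbb R^{p\times N}$ have independent $\mathcal N(0,1/N)$ entries. Put
$$\Omega=GG^{\mathsf T},\qquad C=\Omega^{-1},\qquad \hat C=C^{1/2}WC^{1/2},$$
with $W$ an independent copy of $W_1$. Typically the singular values of $G$ lie within $2\varepsilon$ of $1$. Lemma 1 for the pair $(W,I)$ gives $|\mathcal L(\hat C)-\mathcal L(W)|\le(\beta+1)|\log\Omega|$. So, by Lemma 2,
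$$\mathbb E_0|\mathcal L(\hat C)|^2=V_*+O(\varepsilon).$$

By conjugacy, given $\hat C$, the matrix $\Omega$ has the law of
$$\Sigma^{1/2}G'G'^{\mathsf T}\Sigma^{1/2},\qquad \Sigma=N'(NI+n\hat C)^{-1},\quad N'=N+n, \tag{13}$$
where $G'\in\mathbb R^{p\times N'}$ has independent $\mathcal N(0,1/N')$ entries. Note that $\|\Sigma\|=O(1)$.

We claim that there is $f\in C_c^\infty(\mathbb R)$, independent of $n$, such that $h_0(\hat C)=\mathbb E_0[f(\Omega)\mid\hat C]$ satisfies
$$\mathbb E_0|h_0(\hat C)-\mathcal L(\hat C)|^2\le\varepsilon^2. \tag{14}$$
The spectral distribution of the $F$-matrix $\hat C$ converges in probability to a deterministic law [15], and its spectrum typically lies in a fixed compact subset of $(0,\infty)$. Hence $\mathcal L(\hat C)$ is, up to $o(1)$ in probability, a fixed continuous function of $\hat C$, and thus of $\Sigma$. Approximate this function within $\varepsilon/2$ by a polynomial $\pi(\Sigma)$.

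Wick's formula applied to (13) gives $\mathbb E_0[\Omega^j\mid\hat C]=\sum_{i\le j}a_{ij}\Sigma^i$. The $a_{ij}$ are polynomials in $1/N'$ and the traces $\operatorname{tr}\Sigma^l/N'$, so they converge to constants, and $a_{jj}\to1$. Inverting the limiting triangular system yields a polynomial $\tilde\pi$ with $|\mathbb E_0[\tilde\pi(\Omega)\mid\hat C]-\pi(\Sigma)|\to0$ in probability. Choose $f=\tilde\pi$ on $[1/4,4]$. Since $f$ is bounded and $\mathbb E_0|\mathcal L(\hat C)|^4=O(1)$, (14) follows.

Conditioning first on $\Omega$, with the bias bound of Lemma 2, and then on $\hat C$, we have $\mathbb E_0\langle\log C,f(\Omega)\rangle=\mathbb E_0\langle\mathcal L(\hat C),h_0\rangle+O_\varepsilon(1/n)$. Therefore
$$\mathbb E_0|h_0|^2=V_*+O(\varepsilon),\qquad \mathbb E_0\langle\log C,f(\Omega)\rangle=V_*+O(\varepsilon). \tag{15}$$

**Step 2: tilting.** Let $\mathcal S_0$ be the space of traceless symmetric matrices, of dimension $\nu$. For $\theta\in\mathcal S_0$, define $\mathbb P_\theta$ by multiplying the density of $G$ by $\exp(\nu\langle\theta,f(\Omega)\rangle)$ and normalizing. Let
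$$B_\theta(G)=\frac\nu N\nabla_G\langle\theta,f(GG^{\mathsf T})\rangle ,$$
where the gradient is taken entrywise.

The matrix $f(GG^{\mathsf T})$ is a block of $\chi(H)$, where $\chi(x)=f(x^2)$ and $H=\left(\begin{smallmatrix}0&G\\G^{\mathsf T}&0\end{smallmatrix}\right)$. By Fourier inversion and Duhamel's formula, the first two derivatives of $H\mapsto\chi(H)$ are bounded in operator norm, uniformly in the dimension. The first derivative is self-adjoint, and $\nu\le pN$. So, in operator norm, $B_\theta$ is bounded and Lipschitz with constants $O_\varepsilon(\|\theta\|)$.

The tilted law is stationary for the Langevin equation $dG_\tau=(-G_\tau+B_\theta(G_\tau))\,d\tau+\sqrt{2/N}\,d\mathsf B_\tau$, where $\mathsf B$ is a matrix Brownian motion. Variation of constants for the stationary solution gives
$$G_\tau=G^0_\tau+\int_0^\infty e^{-s}B_\theta(G_{\tau-s})\,ds, \tag{16}$$
where $G^0$ is a stationary Ornstein–Uhlenbeck process with marginal $\mathbb P_0$. This couples the two laws so that $\|G-G^0\|=O_\varepsilon(\|\theta\|)$ almost surely.

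Until Step 4, assume $\|\theta\|\le3/\sqrt{\varepsilon K}$, a bound that tends to zero. Then typically $\|\log C\|\le7\varepsilon$ under $\mathbb P_\theta$.

Let $h_\theta(\hat C)=\mathbb E_\theta[f(\Omega)\mid\hat C]$. The posterior under $\mathbb P_\theta$ is (13) with the same tilt. Applying (16) to $G'$ gives $\|h_\theta-h_0\|=O_\varepsilon(\|\theta\|)$ for every $\hat C$. By (13), $h_0$ is bounded and Lipschitz in $\hat C$, with constants $O_\varepsilon(1)$. Coupling $G$ with $G^0$ and using the same $W$, we deduce from (15) that
$$\mathbb E_\theta|h_\theta(\hat C)|^2=V_*+O(\varepsilon). \tag{17}$$

**Step 3: locating the mean.** Let $f_0\in C_c^\infty(\mathbb R)$ equal $-\log$ on $[1/4,4]$. Replacing $G$ by $G^0$ inside the integral in (16) costs $O_\varepsilon(\|\theta\|^2)$ and leaves a term linear in $\theta$. Taylor's formula then gives
$$\mathbb E_\theta f_0(\Omega)=m_0I+\mathcal A\theta+O_\varepsilon(\|\theta\|^2),$$
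with $m_0=O(\varepsilon)$ and $\mathcal A$ linear. Differentiating the density at $\theta=0$ identifies $\mathcal A\theta=\nu\,\mathbb E_0[f_0(\Omega)\langle\theta,f(\Omega)\rangle]$.

This map commutes with orthogonal conjugation, so $\mathcal A\theta=a\theta$ for a scalar $a$. Taking its trace on $\mathcal S_0$,
$$a=\mathbb E_0\langle f_0(\Omega),f(\Omega)\rangle-\mathbb E_0\big[\langle f_0(\Omega),I\rangle\langle f(\Omega),I\rangle\big].$$
Normalized traces concentrate, by the Gaussian Poincaré inequality. The last expectation is thus $m_0\,\mathbb E_0\langle h_0,I\rangle+o(1)=O(\varepsilon)$. Since typically $f_0(\Omega)=\log C$, (15) gives $a=V_*+O(\varepsilon)$.

Draw $C_1,\dots,C_K$ independently from $\mathbb P_\theta$, and put $R_\theta=\exp(m_0I+a\theta)$. Let $\mathcal E$ be the typical event that $\max_k\|\log C_k\|\le7\varepsilon$. On $\mathcal E$, strong convexity and Lemma 1(a) for the pairs $(C_k,I)$ give
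$$D(M,R_\theta)\le\Big|\frac1K\sum_k\log(R_\theta^{-1/2}C_kR_\theta^{-1/2})\Big|\le\Big|\frac1K\sum_kf_0(\Omega_k)-m_0I-a\theta\Big|+28\varepsilon a|\theta| .$$
As $\mathbb E_\theta|f_0(\Omega)|^2=O(\varepsilon^2)$ and $K\to\infty$, it follows that
$$\mathbb E_\theta\big[D^2(M,R_\theta)\mathbf 1_{\mathcal E}\big]=O(\varepsilon/K). \tag{18}$$

**Step 4: the information bound.** Give $\theta$ the centered isotropic Gaussian law on $\mathcal S_0$ with $\mathbb E|\theta|^2=1/(\varepsilon K)$. Typically $\|\theta\|\le3/\sqrt{\varepsilon K}$ [12]. The Fisher information of this prior has trace $\nu^2\varepsilon K$.

The score of one data set is the projection on $\mathcal S_0$ of $\nu(h_\theta-\mathbb E_\theta h_\theta)$, which is bounded. By (17), the information in the $K$ data sets has average trace at most $\nu^2K(V_*+O(\varepsilon))$. The van Trees inequality [10] bounds the Bayes risk below by $\nu^2$ divided by the sum of these two traces. So every bounded estimator $\tilde\theta$ satisfies
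$$K\,\mathbb E|\tilde\theta-\theta|^2\ge\frac1{V_*+O(\varepsilon)} .$$

Given $\tilde M$, let $\tilde\theta$ be the projection of $a^{-1}\log\tilde M$ on the unit ball of $\mathcal S_0$. By (2), whenever $|\theta|\le1$,
$$a|\tilde\theta-\theta|\le D(\tilde M,M)+D(M,R_\theta).$$
Atypical events contribute $o(1/K)$ to $\mathbb E|\tilde\theta-\theta|^2$. On $\mathcal E$, the $C_k$ belong to the class in (ii). Writing $\mathcal R$ for the supremum risk over that class and using (18), we get
$$\liminf\sqrt{K\mathcal R}\ge\frac{V_*-O(\varepsilon)}{\sqrt{V_*+O(\varepsilon)}}-O(\sqrt\varepsilon).$$
Letting $\varepsilon\to0$ proves (ii). □

## 5. COMPARISON WITH THE PLUG-IN MEAN

Table 1 evaluates the two constants. Most of the convexity survives even when $n$ is only slightly larger than $p$.

| $c=p/n$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $\alpha$, for $c_1=0$ | 0.98 | 0.95 | 0.88 | 0.77 | 0.63 |
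| $\mathrm{Li}_2(c)$ | 0.103 | 0.268 | 0.582 | 0.978 | 1.300 |

*Table 1. Convexity modulus and minimax constant, computed from their formulas.*

Let $\bar M$ be the Fréchet mean of $\hat C_1,\dots,\hat C_K$. When the $C_k$ are equal, its bias is a scalar factor, by symmetry. In general no rescaling repairs it, however large $K$ is.

**Proposition 1.** *Under Assumption 1, if $3$ divides $K$,*
$$\sup_{C_1,\dots,C_K}\mathbb E\min_{s>0}D^2(s\bar M,M)\ge\frac{p^2-1}{108\,n^2}.$$

*Proof.* Let $H=\operatorname{diag}(h_i)$ with $h_1>\dots>h_p$. Take two thirds of the $C_k$ equal to $e^{\tau H}$ and the others equal to $e^{-2\tau H}$, so that $M=I$. Fix the $W_k$ and let $\tau\to\infty$. By Lemma 1(a) and strong convexity, $D(\bar M,I)\le\max_k\omega_k$, so $\bar M$ stays in a compact set.

In terms of principal submatrices, define
$$a_i(A)=\log\frac{\det A_{1:i}}{\det A_{1:i-1}},\qquad a_i'(A)=\log\frac{\det A_{i:p}}{\det A_{i+1:p}}.$$
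After rescaling, each exterior power of $\hat C_k$ converges exponentially fast to a rank-one coordinate matrix. The log-eigenvalues of $R^{-1}\hat C_k$ in the two groups are therefore
$$\tau h_i+a_i(W_k)+a_i(R^{-1})\qquad\text{and}\qquad -2\tau h_i+a_i'(W_k)+a_i'(R^{-1}),$$
up to exponentially small errors, uniformly for $R$ in compact sets.

In $\frac pK\sum_kD^2(R,\hat C_k)$, the only unbounded term that depends on $R$ is $\frac{4\tau}3\sum_ih_i(a_i-a_i')(R^{-1})$. By Abel summation and Fischer's determinant inequality, this term is nonnegative and vanishes exactly for diagonal $R$. Limit points of $\bar M$ are thus diagonal, and they minimize the bounded terms among diagonal matrices. So $\log\bar M$ converges to the diagonal matrix whose $i$-th entry is the average over $k$ of $a_i(W_k)$ or $a_i'(W_k)$, according to the group.

By Bartlett's decomposition, this entry has mean $\mu_i=\frac23e_i+\frac13e_{p+1-i}$, where $e_i=\mathbb E\log(\chi^2_{n-i+1}/n)$. The trigamma function exceeds $1/x$, so $e_i-e_{i+1}\ge1/n$. By Fatou's lemma and Jensen's inequality, the supremum is at least
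$$\min_{t}\frac1p\sum_i(\mu_i-t)^2\ge\frac1p\sum_i\Big(\frac{\mu_i-\mu_{p+1-i}}2\Big)^2\ge\frac1p\sum_i\frac{(p+1-2i)^2}{36n^2}=\frac{p^2-1}{108n^2}.\qquad□$$

## 6. CONCLUDING REMARKS

The correction of [1] was designed to estimate a single number. It also retains an explicit fraction of the convexity of the Fisher distance, and its gradient is nearly unbiased at every fixed reference matrix. Together these properties give a unique estimate of the Fréchet mean that is asymptotically minimax over all covariance matrices.

Three cases remain open. Our statistical results assume Gaussian data, although Theorem 1 does not. For $K$ of order $n^2$ or larger, the term $\kappa/n$ in Theorem 2 is no longer negligible, and we do not determine the minimax constant. Finally, we do not know whether the Taylor approximation of (1) is also convex.
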